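\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large\bf Minimax inference of high-dimensional time-varying coefficients with continuous predictor processes}

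\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to logarithmic factors, how accurately one coefficient of a sparse high-dimensional time-varying regression can be tested when the predictors are sampled from a continuous process. For such predictors the local Gram matrix degenerates, and the existing inference theory does not apply. The minimax rate, conditional on the design, is an explicit function of the sample size, the sparsity, the smoothness of the coefficients, the roughness of the predictors and the memory of the errors. It is given by two nested bias-variance problems. For Brownian predictors, white errors and twice differentiable coefficients, it has three phases in the sparsity $s$ and decays polynomially until $s$ reaches $n^{3/5}$. A polynomial-time algorithm attains the rate simultaneously over all coefficients and all interior times, which yields confidence bands and familywise error control. The lower bound holds for independent fractional Brownian predictors once the dimension exceeds a fixed power of $s$. Long memory in the errors affects the rate only until the memory parameter reaches the Hurst index of the predictors.
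\end{abstract}

\section{Introduction}

The subject of this paper is the time-varying coefficient model (TVCM)
\begin{equation}\label{eq:model}
y_i=\vx(t_i)^\top\vbeta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n.
\end{equation}
Here $\vx(\cdot)$ is a $p$-dimensional predictor process on $[0,1]$, the errors are stationary, and $\vbeta(\cdot)$ is smooth with at most $s$ nonzero entries at each time. The dimension may far exceed $n$, and the set of nonzero entries may move. Motivated by brain connectivity, Chen and He \cite{ch} posed the problem of testing
\begin{equation}\label{eq:hyp}
H_{0,j,t}:\beta_j(t)=0\quad\text{against}\quad H_{1,j,t}:\beta_j(t)\ne0
\end{equation}
with the predictor path held fixed. They gave a test that controls the familywise error rate (FWER) at a single time, studied short-range and long-range dependent errors, and left simultaneous confidence bands open. We ask how large $\beta_j(t)$ must be for any test to detect it.

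The available theory for high-dimensional varying coefficients needs a well-conditioned local design. This is true of \cite{ch}, of the estimation theory in \cite{kp}, of the quantile regression method in \cite{dk}, and of the recent desparsified local Lasso for time series in \cite{bodelet}. The requirement excludes the most literal reading of (\ref{eq:model}), in which $\vx(\cdot)$ is a continuous signal sampled on a fine grid. Suppose that $\vx(\cdot)$ is H\"older continuous of order $H$, and take a unit vector orthogonal to $\vx(t)$ and supported on two coordinates. On this vector, the Gram matrix of a window of width $b$ around $t$ is $O(b^{2H})$. So the restricted eigenvalues vanish as the window shrinks, even for $s=2$.

In fixed dimension this degeneracy was found by Phillips, Li and Gao \cite{plg} for integrated regressors. They derived the limit laws of kernel estimators; see also \cite{lpg}. For constant coefficients, restricted eigenvalues and Lasso rates with many unit-root regressors are given in \cite{wijler,ms}. For constant coefficients and independent rows, Cai and Guo \cite{cg} showed that the optimal confidence interval has length $n^{-1/2}+s\log p/n$, so that sparsity is free until $s$ is about $\sqrt n$. We know of no published procedure or lower bound for (\ref{eq:hyp}) in high dimensions with continuous predictors.

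We find the minimax rate $\delta_n$ for this problem up to logarithmic factors. The result covers every Hurst index $H\in(0,1)$ of the predictors, every smoothness $\alpha>H$ of the coefficients, every memory parameter $d\in[0,1/2)$ of the errors, and the whole range of $s$ in which the rate decays polynomially. For Brownian predictors, white errors and the twice differentiable coefficients of \cite{ch}, it is
\begin{equation}\label{eq:three}
\delta_n\asymp
\begin{cases}
s^{4/19}\,n^{-6/19}, & 2\le s\le n^{1/23},\\
s^{82/171}\,n^{-56/171}, & n^{1/23}\le s\le n^{1/13},\\
s^{5/9}\,n^{-1/3}, & n^{1/13}\le s\le n^{3/5}.
\end{cases}
\end{equation}
Thus there is no range in which sparsity is free, yet inference remains possible beyond $s=\sqrt n$. The upper bound holds simultaneously in $j$ and $t$. It needs neither a sparse precision matrix nor knowledge of the error covariance matrix. We also obtain the minimax rate for the whole vector $\vbeta(t)$.

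Section \ref{sec:method} gives the algorithm and Section \ref{sec:results} the theorems. Section \ref{sec:disc} discusses their limits. The main proofs are in Section \ref{sec:proof}, and the lemmas they use are proved in the Supplementary Material.

\section{Method}\label{sec:method}

\subsection{Notations and Preliminary}

Fix $H\in(0,1)$, $\alpha>H$ and $d\in[0,1/2)$, and put $L=\log(np)$. We write $U\lesssim V$ or $U=O(V)$ for $|U|\le CV$, and $U\lessapprox V$ for $|U|\le CL^CV$. Constants depend only on $\alpha,H,d$ and the constant $c_0$ of Section \ref{sec:results}. All statements are for large $n$. We use $|\cdot|_q$ for the $\ell^q$ norm, $|\cdot|_0$ for the number of nonzero entries, and $\mathbf 1_j$ for the $j$th unit vector. The design matrix is $X$, with columns $x_1,\dots,x_p$.

With $r=\lceil\alpha\rceil-1$, let $[f]_\alpha=\sup_{t\ne t'}|f^{(r)}(t)-f^{(r)}(t')|/|t-t'|^{\alpha-r}$. The parameter space is
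\[
\cB=\Big\{\vbeta:[0,1]\to\R^p\ :\ \sup_t|\vbeta(t)|_0\le s,\ \ \max_j[\beta_j]_\alpha\le1\Big\}.
\]
Vectors in $\R^n$ are viewed as functions on the sample points, and they are multiplied and divided pointwise. We put
\[
\|g\|_H=\max_i|g(t_i)|+\max_{i\ne k}\frac{|g(t_i)-g(t_k)|}{|t_i-t_k|^H}.
\]
Inference is made on $\varpi=[1/4,3/4]$. All windows below have width $o(1)$, so the endpoints of $[0,1]$ play no role.

Let $R=\lceil\alpha\rceil+1$. There are an integer $A$ and a function $\varphi\in C^R(\R)$, supported in $[-A,A]$, such that $\varphi(0)=1$, $\varphi$ vanishes at the other integers, and
\begin{equation}\label{eq:phi}
\varphi(t)=\sum_{k\in\Z}\varphi(k/2)\varphi(2t-k),\qquad
\sum_{k\in\Z}P(k)\varphi(t-k)=P(t)
\end{equation}
for all polynomials $P$ of degree at most $R$. This is the Deslauriers--Dubuc function of a sufficiently high order \cite{dd,donoho}. Our scales lie in $\cT=\{2^k/n:k=0,1,\dots\}$. For $\ell\in\cT$ define
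\[
\varphi_{\ell,w}(t)=\varphi\{(t-w)/\ell\},\qquad Q_\ell f=\sum_{w\in\ell\Z}f(w)\varphi_{\ell,w}.
\]
Then $Q_\ell f$ uses only values of $f$ at sample points, it agrees with $f$ on $\ell\Z$, and $Q_\ell Q_{2\ell}=Q_{2\ell}$. Hence for each $b\in\cT$ we have, at the sample points,
\begin{equation}\label{eq:expand}
f=\sum_{\ell\in\cT,\,\ell\le b}f_\ell,\qquad f_\ell=\sum_{w\in\ell\Z}c_{\ell,w}\varphi_{\ell,w},
\end{equation}
where $c_{b,w}=f(w)$ and $c_{\ell,w}=(f-Q_{2\ell}f)(w)$ for $\ell<b$. That is, $f_b=Q_bf$ and $f_\ell=(Q_\ell-Q_{2\ell})f$. For $b\le1$ there are $O(L)$ levels.

For $\tau=q/n\in\cT$ and $v\in V_\tau=\tau\Z\cap[1/8,7/8]$, define the filter
\begin{equation}\label{eq:filter}
D^\tau_vg=\frac{\tau^{-H}}{q}\sum_{i=0}^{q-1}\sum_{k=0}^R(-1)^k\binom Rk\,g(v+k\tau+i/n),
\qquad Z^\tau_v=D^\tau_v\vx\in\R^p.
\end{equation}
It annihilates polynomials of degree less than $R$. We drop the superscript when the scale is clear. A \emph{run} is a set of consecutive points of $V_\tau$.

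The filter averages and then differences, as in pre-averaging \cite{jacod}. It suppresses the product of a smooth coefficient with the local level of a predictor, and it keeps the rough fluctuations of the predictor. The principle that roughness identifies a smooth multiplier is familiar from Norris-type lemmas for rough paths \cite{hp}.

\subsection{Inference algorithm}\label{sec:alg}

Let $\sigma$ be the noise level, and set
\[
\epsilon(\tau)=\sigma n^{H-1/2}(n\tau)^{d-H},\qquad \nu(\tau)=\epsilon(\tau)^{2\alpha/(2\alpha+1)}.
\]
Smoothing the filtered errors over a window of width $h$ leaves noise of order at most $\epsilon(\tau)h^{-1/2}$. So $\nu(\tau)$ is the usual nonparametric rate at filter scale $\tau$. Our two rates are
\begin{align}
a_n&=\min_{\tau\in\cT}\max\{F_1(\tau),\nu(\tau)\},&
F_1(\tau)&=\max\big\{\sqrt s\,\tau^{\alpha-H},\ (s\tau)^\alpha\big\},\label{eq:a}\\
\delta_n&=\min_{\tau\in\cT}\max\{F_2(\tau),\nu(\tau)\},&
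F_2(\tau)&=\max\big\{s\,\tau^{\alpha-H},\ s\,a_n^{1-1/(2\alpha)}\sqrt\tau\big\}.\label{eq:delta}
\end{align}
Let $\tilde\tau$ and $\hat\tau$ be minimizers in (\ref{eq:a}) and (\ref{eq:delta}), respectively. Then
\begin{equation}\label{eq:order}
a_n\le\delta_n\le\sqrt s\,a_n,\qquad 1/n\le\tilde\tau,\hat\tau\le a_n^{1/\alpha}/s.
\end{equation}
Indeed, $F_1(\tilde\tau)\le a_n$ bounds $\tilde\tau$ and gives $F_2(\tilde\tau)\le\sqrt s\,a_n$. Hence $F_2(\hat\tau)\le\delta_n\le\sqrt s\,a_n$, which bounds $\hat\tau$. If $\delta_n<a_n$, then $F_2(\hat\tau)<a_n$ forces $F_1(\hat\tau)<a_n$. Together with $\nu(\hat\tau)<a_n$, this contradicts (\ref{eq:a}).

Let $b$ and $h$ be the least elements of $\cT$ with $b\ge L^2a_n^{1/\alpha}$ and $h\ge L^2\delta_n^{1/\alpha}$. Put $m=b/\tilde\tau\ge L^2s$ and $\lambda=L^{2\alpha+2}a_n$.

\medskip
\emph{Step 1: filtered local Lasso at scale $\tilde\tau$.} For $w\in b\Z\cap[1/5,4/5]$ and $\theta=(\theta_0,\dots,\theta_{R-1})\in\R^{pR}$, let $P_\theta(t)=\sum_{k<R}\theta_k\{(t-w)/b\}^k$. Compute
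\begin{equation}\label{eq:lasso}
\tilde\theta\in\arg\min_\theta\ \frac1m\sum_{v\in\tilde\tau\Z\cap[w,w+b)}\big\{D_v^{\tilde\tau}(y-\vx^\top P_\theta)\big\}^2+\lambda|\theta|_1.
\end{equation}
Let $\tilde\vbeta(w)$ keep the $s$ entries of $\tilde\theta_0$ that are largest in absolute value. Interpolate by $\tilde\vbeta=\sum_w\tilde\vbeta(w)\varphi_{b,w}$.

\medskip
\emph{Step 2: scores at scale $\hat\tau$.} For each $j$, choose $(\zeta_{jv})_{v\in V_{\hat\tau}}$ to minimize $\max_v|\zeta_{jv}|$ subject to
\begin{equation}\label{eq:lp}
\Big|\sum_{v\in I}\big(\zeta_{jv}Z_v^{\hat\tau}-\mathbf 1_j\big)\Big|_\infty\le L^2\sqrt{|I|}\qquad\text{for every run } I.
\end{equation}
This linear program is a multiscale form of the debiasing constraint of \cite{jm}; see also \cite{zz}. We use runs of all lengths because the support of $\vbeta$ may move at every scale.

\medskip
\emph{Step 3: correction and smoothing.} With $K_v(t)=(\hat\tau/h)\varphi\{(t-v)/h\}$, put
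\begin{equation}\label{eq:est}
\hat\beta_j(t)=\sum_{v\in V_{\hat\tau}}K_v(t)\Big\{\tilde\beta_j(v)+\zeta_{jv}D^{\hat\tau}_v(y-\vx^\top\tilde\vbeta)\Big\},\qquad t\in\varpi.
\end{equation}
Smoothing corrected pseudo-observations is a device also used in causal inference \cite{kennedy}. We reject $H_{0,j,t}$ if $|\hat\beta_j(t)|>L^{2\alpha+6}\delta_n$. In all, the algorithm solves at most $n$ Lasso problems and $p$ linear programs of polynomial size.

\section{Asymptotic results}\label{sec:results}

Let $B$ denote standard fractional Brownian motion with Hurst index $H$. The quantities $p,s,\sigma$ may depend on $n$. We assume the following, for a constant $c_0\in(0,1]$.

\begin{enumerate}
\item {\bf Error.} The sequence $(e_i)$ is centered, stationary, Gaussian and independent of $X$. Its spectral density lies between $c_0\sigma^2|\omega|^{-2d}$ and $c_0^{-1}\sigma^2|\omega|^{-2d}$ on $[-\pi,\pi]$, and $\sigma\ge1/n$.
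\item {\bf Sparsity and smoothness.} $\vbeta\in\cB$ and $2\le s\le p$.
\item {\bf Roughness.} The process $\vx$ is centered Gaussian with $\Var\,x_j(t_i)\le c_0^{-1}$. For all $g_1,\dots,g_n\in\R^p$ that sum to zero and are not all zero,
\[
c_0\le\frac{\Var\{\sum_ig_i^\top\vx(t_i)\}}{\sum_{j\le p}\Var\{\sum_ig_{ij}B(t_i)\}}\le c_0^{-1}.
\]
\item {\bf Growth.} $L^C\delta_n\to0$ for every fixed $C$.
\end{enumerate}

Assumption 1 covers invertible ARMA errors, with $d=0$, and ARFIMA errors. For $d>0$, the decay exponent used in \cite{ch} is $\varrho=1-d$. Assumption 3 holds for $\Sigma^{1/2}$ times a vector of independent copies of $B$, if the eigenvalues of $\Sigma$ lie in $[c_0,c_0^{-1}]$. For $H=1/2$ it also holds for Brownian motion with any measurable deterministic spot covariance $\Sigma(t)$ obeying these bounds. Assumption 4 only says that the rate is smaller than the logarithmic factors we neglect. The requirement $\alpha>H$ is natural: if $\alpha<H$, a small multiple of $(x_2,-x_1,0,\dots,0)$ belongs to $\cB$ and produces the same data as $\vbeta=0$.

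As in \cite{ch}, the design is held fixed. Assumption 3 serves only to describe typical paths, and $\Prob_{\vbeta}$ denotes the law of $y$ given $X$.

\begin{thm}[Representation]\label{thm:rep}
Under Assumptions 1--4 there is a set $\mathcal X$ of designs, of probability at least $1-(np)^{-1}$, with the following property. For $X\in\mathcal X$ and $\vbeta\in\cB$, write
\[
\hat\beta_j(t)=\beta_j(t)+z_j(t)+\gamma_j(t),\qquad z_j(t)=\sum_vK_v(t)\zeta_{jv}D_v^{\hat\tau}e,
\]
so that $z$ is a centered Gaussian process given $X$. With $\Prob_{\vbeta}$-probability at least $1-(np)^{-1}$,
\begin{gather}
\sup_{t\in\varpi}|z(t)|_\infty\lesssim L^{1/2}\delta_n,\qquad
\sup_{t\in\varpi}|\gamma(t)|_\infty\lesssim L^{2\alpha+5}\delta_n,\label{eq:zg}\\
\sup_{t\in\varpi}|\tilde\vbeta(t)-\vbeta(t)|_2\lesssim L^{2\alpha+2}\sqrt s\,a_n.\label{eq:pilot}
\end{gather}
\end{thm}

The next theorem follows at once from (\ref{eq:zg}).

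\begin{thm}[Simultaneous inference]\label{thm:band}
Under Assumptions 1--4, for every $X\in\mathcal X$,
\[
\inf_{\vbeta\in\cB}\Prob_{\vbeta}\Big(|\hat\beta_j(t)-\beta_j(t)|\le L^{2\alpha+6}\delta_n\ \text{ for all } j\le p,\ t\in\varpi\Big)\ge1-(np)^{-1}.
\]
On this event the algorithm rejects no true $H_{0,j,t}$, and it rejects every $H_{0,j,t}$ with $|\beta_j(t)|>2L^{2\alpha+6}\delta_n$. In particular, its FWER over all pairs $(j,t)$ is at most $(np)^{-1}$.
\end{thm}

Neither rate can be improved, even for one hypothesis and with the laws of the predictors and errors known.

\begin{thm}[Optimality]\label{thm:lower}
Suppose that Assumptions 1, 2 and 4 hold, that $x_1,\dots,x_p$ are independent copies of $B$, and that $p\ge s^{4+2/\alpha}$. Fix $j\le p$ and $t\in\varpi$. There is a constant $C$ such that the following hold on a set of designs whose probability tends to one.
\begin{enumerate}
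\item[(i)] Uniformly over all tests $\psi=\psi(X,y)$,
\[
\sup_{\vbeta\in\cB:\,\beta_j(t)=0}\E_{\vbeta}\psi\ +\sup_{\vbeta\in\cB:\,\beta_j(t)=L^{-C}\delta_n}\E_{\vbeta}(1-\psi)\ \ge\ 1-o(1).
\]
\item[(ii)] Every estimator $\check\vbeta$ satisfies $\sup_{\vbeta\in\cB}\Prob_{\vbeta}\big(|\check\vbeta-\vbeta(t)|_2\ge L^{-C-4}\sqrt s\,a_n\big)\ge1/3$.
\end{enumerate}
\end{thm}

Consider a confidence interval for $\beta_j(t)$ with coverage $95\%$ over $\cB$, and apply (i) to the test that rejects when the interval contains $L^{-C}\delta_n$. It follows that, for some $\vbeta\in\cB$, the interval has length at least $L^{-C}\delta_n$ with probability at least $0.9-o(1)$. So, up to powers of $L$, the rate $\delta_n$ is the detection boundary, the optimal length of a pointwise interval and the optimal width of a simultaneous band. Likewise $\sqrt s\,a_n$ is the minimax Euclidean error for $\vbeta(t)$.

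\begin{rmk}[Meaning of the terms]
The term $s\tau^{\alpha-H}$ in (\ref{eq:delta}) measures \emph{absorption}. Small oscillations of $s$ other coefficients, multiplied by the levels of their predictors, can imitate the part of $\beta_jx_j$ that lives at scales above $\tau$. The other term of $F_2$ is the product of the $\ell^1$ error $sa_n$ of the pilot and the chance correlation $(\tau/a_n^{1/\alpha})^{1/2}$ between filtered predictors in a pilot window. In (\ref{eq:a}), the first term of $F_1$ is again absorption, and the second says that a pilot window must contain $s$ filtered observations. Since $F_1\ne F_2$, the pilot and the correction generally use different filter scales.
\end{rmk}

\begin{rmk}[Closed form and the effect of memory]\label{rmk:closed}
If $d<H$, then $\nu$ is decreasing. Put $\kappa=H-d$ and
\[
\Psi(c,g)=\max\Big\{cn^{-g},\ \big[(\sigma n^{d-1/2})^{g}c^{\kappa}\big]^{1/\{\kappa+g+g/(2\alpha)\}}\Big\}.
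\]
This is the minimum of $\max\{c\tau^g,\nu(\tau)\}$ over $\tau\ge1/n$. Therefore
\[
a_n\asymp\Psi(\sqrt s,\alpha-H)+\Psi(s^\alpha,\alpha),\qquad
\delta_n\asymp\Psi(s,\alpha-H)+\Psi\big(sa_n^{1-1/(2\alpha)},1/2\big).
\]
If $d\ge H$, both minima in (\ref{eq:a}) and (\ref{eq:delta}) are attained at $\tau=1/n$, where $\nu$ does not depend on $d$. So the cost of long memory stops growing at $d=H$, that is, at $\varrho=1-H$.
\end{rmk}

\begin{exmp}
Take $H=1/2$, $d=0$ and $\sigma=1$. For $\alpha=2$, Remark \ref{rmk:closed} gives, when $s\le n^{3/5}$,
\[
a_n\asymp s^{2/19}n^{-6/19}+(s/n)^{1/3},\qquad \delta_n\asymp s^{4/19}n^{-6/19}+s^{4/9}a_n^{1/3}n^{-2/9}.
\]
This is (\ref{eq:three}). The functions in our lower bound are $C^R$ and compactly supported, so they also satisfy the smoothness condition of \cite{ch}. For $\alpha=1$ there is a single phase, $\delta_n\asymp(s^2/n)^{1/5}$ for $s\le\sqrt n$.
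\end{exmp}

\begin{exmp}
A time-varying cointegrating regression on $p$ exogenous Gaussian random walks has the form (\ref{eq:model}) after division by $\sqrt n$, with $H=1/2$ and $\sigma=n^{-1/2}$. For $\alpha=2$, $d=0$ and $s\le n^{4/5}$ there are four phases:
\[
\delta_n\asymp s^{4/19}n^{-12/19}+s^{82/171}n^{-112/171}+s^{5/9}n^{-2/3}+s^{5/4}n^{-1}.
\]
\end{exmp}

\section{Discussions}\label{sec:disc}

The upper and lower bounds differ by a power of $\log(np)$, which we have not tried to reduce. The tuning uses $s,\alpha,H,d$ and $\sigma$, and it was chosen for ease of proof. Practical calibration would need a numerical study, which we have not carried out. The proof of Theorem \ref{thm:rep} uses only tail bounds for linear forms in the errors, so its bounds also hold for linear processes with sub-Gaussian innovations.

The lower bound is a fixed-design statement, and the least favorable coefficients depend on the observed paths. If $\vbeta$ is instead chosen before $\vx$ is drawn and the risk is averaged over $\vx$, our upper bounds remain valid but need not be optimal. The second and third phases of (\ref{eq:three}) use a support that moves within a large dictionary. We do not determine the rate in those phases for a support that is constant in time, or for $p$ close to $s$.

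\section{Proof}\label{sec:proof}

Throughout, $a=a_n$ and $\delta=\delta_n$. By (\ref{eq:order}) and Assumption 4, $\tilde\tau,\hat\tau\le b\le h=o(1)$ and $s\le n$. Also $b^\alpha\asymp L^{2\alpha}a$ and $h^\alpha\asymp L^{2\alpha}\delta$. For $\tau\le b$ put
\[
\cE(\tau)=s\tau^{\alpha-H}+sb^\alpha\sqrt{\tau/b}.
\]
Since $\ell^{\alpha-1/2}$ is monotone in $\ell$,
\begin{equation}\label{eq:E}
s\ell^\alpha\sqrt{\tau/\ell}\le\cE(\tau)\qquad(\tau\le\ell\le b).
\end{equation}
The definitions of the two scales give $\cE(\tilde\tau)\lesssim L^{2\alpha}\sqrt s\,a$ and $\cE(\hat\tau)\lesssim L^{2\alpha}\delta$.

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Let $\mathcal X$ be the event of Lemma \ref{lem:design}, and fix $X\in\mathcal X$. For each $w$ in Step 1, define the $m\times pR$ matrix $U$ and the vector $\varepsilon$ by
\[
(U\theta)_v=D_v^{\tilde\tau}(\vx^\top P_\theta),\qquad \varepsilon_v=D_v^{\tilde\tau}e,\qquad v\in\tilde\tau\Z\cap[w,w+b).
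\]
Write $\|\cdot\|_m=|\cdot|_2/\sqrt m$. We use Lemma \ref{lem:cov}, Lemma \ref{lem:design}(c) and (d), and a union bound for Gaussian variables. With probability at least $1-(np)^{-1}$, for all $w$, $j$ and runs $I$,
\begin{equation}\label{eq:noise}
\frac{|U^\top\varepsilon|_\infty}m\lesssim\frac{L^{1/2}\epsilon(\tilde\tau)}{\sqrt b}\le a,\qquad
\Big|\sum_{v\in I}\zeta_{jv}D_v^{\hat\tau}e\Big|\lesssim L^{3/2}\epsilon(\hat\tau)\sqrt{|I|/\hat\tau}.
\end{equation}
The rest of the argument is deterministic.

\emph{The pilot.} Fix $w$, and let $P_{\theta^*}$ interpolate $\vbeta$ at $w,w+b,\dots,w+(R-1)b$. Then $\theta_0^*=\vbeta(w)$, and the support $S$ of $\theta^*$ has at most $R^2s$ elements. Within $O(b)$ of $w$, the function $f=\vbeta-P_{\theta^*}$ has at most $(R+1)s$ nonzero entries at each time. Each entry is $O(b^\alpha)$ by Taylor's theorem. Let $r_v=D_v^{\tilde\tau}(\vx^\top f)$. Lemma \ref{lem:small}(c), with $M\asymp1$, gives
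\[
\|r\|_m\lesssim\sqrt s\,b^\alpha+L^{3/2}\cE(\tilde\tau)\lesssim\lambda\sqrt s.
\]
The filtered response is $U\theta^*+r+\varepsilon$. Put $\Delta=\tilde\theta-\theta^*$. Since $|U^\top\varepsilon|_\infty/m\le\lambda/4$, comparing the objective in (\ref{eq:lasso}) at $\tilde\theta$ and $\theta^*$ yields
\[
\|U\Delta\|_m^2\le2\|r\|_m\|U\Delta\|_m+\tfrac\lambda2|\Delta|_1+\lambda(2|\Delta_S|_1-|\Delta|_1).
\]
Hence
\[
\tfrac12\|U\Delta\|_m^2+\tfrac\lambda2|\Delta|_1\le2\|r\|_m^2+2\lambda R\sqrt s\,|\Delta|_2.
\]
Bound $|\Delta|_2$ by Lemma \ref{lem:design}(c). The resulting term $O(L^{-1/4})\lambda|\Delta|_1$ is absorbed on the left, and we obtain $\|U\Delta\|_m^2+\lambda|\Delta|_1\lesssim\lambda^2s$. A second use of Lemma \ref{lem:design}(c) gives $|\Delta|_2\lesssim\lambda\sqrt s$. Projection onto the $s$-sparse vectors at most doubles the error, so
\begin{equation}\label{eq:grid}
|\tilde\vbeta(w)-\vbeta(w)|_2\lesssim\lambda\sqrt s\asymp L^2\sqrt s\,b^\alpha.
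\end{equation}
At any time, $\vbeta-Q_b\vbeta$ has $O(s)$ nonzero entries, each $O(b^\alpha)$. Together with (\ref{eq:grid}), this proves (\ref{eq:pilot}).

\emph{The stochastic term.} From now on $\tau=\hat\tau$. The sequence $v\mapsto K_v(t)$ is supported on a run of length $O(h/\tau)$ and has total variation $O(\tau/h)$. Summation by parts and (\ref{eq:noise}) give, for all $j$ and $t$,
\[
|z_j(t)|\lesssim L^{3/2}\epsilon(\tau)h^{-1/2}\le L^{1/2}\delta.
\]

\emph{The bias.} Now let $f=\vbeta-\tilde\vbeta$. By (\ref{eq:est}),
\[
\gamma_j(t)=\Big\{\sum_vK_v(t)\beta_j(v)-\beta_j(t)\Big\}+\sum_vK_v(t)\big\{\zeta_{jv}D_v(\vx^\top f)-\mathbf 1_j^\top f(v)\big\}.
\]
Split $\tau\Z$ into $h/\tau$ translates of $h\Z$. Then (\ref{eq:phi}) shows that the weights $K_v(t)$ reproduce polynomials of degree at most $R$. So the first term is $O(h^\alpha)$.

By (\ref{eq:grid}), Lemma \ref{lem:small} applies to $f$ with $M\asymp L^2$. By its part (b) and the bound $|\zeta_{jv}|\le L$, the second term equals
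\[
\sum_{\tau\le\ell\le b}\ \sum_{w\in\ell\Z}c_{\ell,w}^\top\sum_vK_v(t)\varphi_{\ell,w}(v)\big(\zeta_{jv}Z_v-\mathbf 1_j\big)+O\big(ML^{5/2}\cE(\tau)\big).
\]
The sequence $K_v(t)\varphi_{\ell,w}(v)$ is supported on $O(\ell/\tau)$ consecutive points and has total variation $O(\tau/h)$. By (\ref{eq:lp}), the innermost sum has $\ell^\infty$ norm $O\{(\tau/h)L^2\sqrt{\ell/\tau}\}$. Only $O(h/\ell)$ values of $w$ contribute, and $|c_{\ell,w}|_1\lesssim Ms\ell^\alpha$. Level $\ell$ therefore contributes $O(ML^2s\ell^\alpha\sqrt{\tau/\ell})$. Summing over the levels and using (\ref{eq:E}),
\[
|\gamma_j(t)|\lesssim h^\alpha+ML^3\cE(\hat\tau)\lesssim L^{2\alpha+5}\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $j=1$. Let $\Sigma_e$ and $\Gamma$ be the covariance matrices of $(e_i)_{i\le n}$ and $(B(t_i))_{i\le n}$. Write $\|g\|_e^2=g^\top\Sigma_e^{-1}g$ and $\|g\|_B^2=g^\top\Gamma^{-1}g$. Put
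\[
\eta=L^{-C/2},\qquad a_*=\eta a,\qquad \delta_*=\eta^2\delta.
\]
The constants hidden in $\lessapprox$ below do not depend on $C$. We take $C$ so large that each quantity shown to be $\lessapprox\eta$ tends to zero. Bumps are defined before Lemma \ref{lem:absorb}.

\emph{Step 1: scales and auxiliary columns.} Let $\tau_1$ and $\tau_2$ be the least elements of $\cT$ with $F_1(\tau_1)\ge a$ and $F_2(\tau_2)\ge\delta$. By (\ref{eq:a}) and (\ref{eq:delta}), for $\tau'\in\cT$,
\begin{equation}\label{eq:dual}
\nu(\tau')\ge a\ \text{ if }\tau'<\tau_1,\qquad \nu(\tau')\ge\delta\ \text{ if }\tau'<\tau_2.
\end{equation}
By (\ref{eq:order}), the interval $[a^{1/\alpha}/s,\,2a^{1/\alpha}/s]$ contains an element of $\cT$. At that element $F_1\ge a$ and $F_2\ge\sqrt s\,a\ge\delta$. So
\begin{equation}\label{eq:tausmall}
\tau_1,\tau_2\le2a^{1/\alpha}/s.
\end{equation}
Let $h_*$ be the least element of $\cT$ with $h_*\ge\delta^{1/\alpha}$. Let $\phi$ be the sum of the $\varphi_{h_*,w}$ over $w\in h_*\Z$ with $|w-t|\le Ah_*$. Then $\phi$ is a bump of width $h_*$, $\phi(t)=1$, and $Q_\ell\phi=\phi$ for $\ell\le h_*$. Also $[\delta_*\phi]_\alpha\lesssim\eta^2$.

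Let $k_0=\lfloor s/2\rfloor$, and call columns $2,\dots,k_0+1$ \emph{auxiliary}. Let $t^*$ be a sample point nearest to $t$, and put
\[
\varsigma_l=\mathrm{sign}\,x_l(t^*),\qquad u=\max\Big\{\frac1{k_0}\sum_{l=2}^{k_0+1}\varsigma_lx_l,\ \frac1L\Big\}.
\]
With probability tending to one, $\|x_l\|_H\le L$ for all $l\le k_0+1$, and $k_0^{-1}\sum_{l=2}^{k_0+1}|x_l(t^*)|\ge2/L$. For the second claim, failure requires half of the $|x_l(t^*)|$ to be below $4/L$, which has probability $O(1/L)$ by Markov's inequality. Fix the first $k_0+1$ columns with these properties. Then $\|u\|_H\le2L$. Since $L^2h_*^H\to0$, the truncation at $1/L$ is inactive within $O(h_*)$ of $t$. Hence, if $G$ is supported there, the auxiliary coefficients
\begin{equation}\label{eq:aux}
\beta_l=-\varsigma_lG/k_0,\qquad l=2,\dots,k_0+1,
\end{equation}
add exactly $-uG$ to the mean of $y$.

\emph{Step 2: absorption alone.} Suppose that $s\tau_2^{\alpha-H}\ge\delta$, or else that $s<L^7$. Take $\tau=\tau_2$ in the first case and $\tau=\tau_1$ in the second. In the second case $\delta\lessapprox a\le F_1(\tau_1)\lessapprox\tau_1^{\alpha-H}$. So in both cases
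\[
\tau\le h_*,\qquad \delta\lessapprox s\tau^{\alpha-H},\qquad \delta\lessapprox\nu(\tau')\ \text{ for }\tau'<\tau.
\]
Set $\beta_1=\delta_*\phi$, use (\ref{eq:aux}) with $G=\delta_*\phi\,Q_\tau(x_1/u)$, and set all other coefficients to zero. By Lemma \ref{lem:absorb}(a),
\[
[G/k_0]_\alpha\lessapprox\delta_*s^{-1}(h_*^{-\alpha}+\tau^{H-\alpha})\lessapprox\eta^2,
\]
so $\vbeta\in\cB$. The mean of $y$ is $\delta_*\phi\{x_1-uQ_\tau(x_1/u)\}$. By Lemma \ref{lem:absorb}(b), its norm $\|\cdot\|_e$ is $\lessapprox\eta^2$. Thus the total variation distance between $\Prob_{\vbeta}$ and $\Prob_0$ tends to zero, and (i) follows.

In Steps 3--5 we may therefore assume that
\begin{equation}\label{eq:case2}
s\ge L^7,\qquad s\,a^{1-1/(2\alpha)}\sqrt{\tau_2}\ge\delta.
\end{equation}

\emph{Step 3: planted columns.} As in \cite{cg}, we offset the effect of $x_1$ by many weak coefficients on columns that resemble it. We first plant such columns in the design. We then show that planting hardly changes the law of the design.

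Let $b_*$ be the least element of $\cT$ with $b_*\ge L^{-2}a^{1/\alpha}$. By (\ref{eq:tausmall}), $\tau_1,\tau_2\le b_*\le2L^{-2}a^{1/\alpha}\le h_*$. Let $w$ range over the points of $b_*\Z$ with $\phi(w)\ne0$, and abbreviate $\varphi_w=\varphi_{b_*,w}$. Then $\sum_w\phi(w)\varphi_w=\phi$. Put $k=\lfloor s/(8A+4)\rfloor$, and let $\cI$ be the set of pairs $\iota=(w,i)$ with $1\le i\le k$. By (\ref{eq:order}),
\[
|\cI|\lesssim sh_*/b_*\lesssim L^2s^{1+1/(2\alpha)}.
\]
Assign to each $\iota$ its own group of $N=\lfloor p/(2|\cI|)\rfloor$ columns, none among the first $k_0+1$. Let $X'$ collect these columns. Columns outside all the groups and beyond the first $k_0+1$ play no role. The condition on $p$ gives
\begin{equation}\label{eq:N}
|\cI|^2/N\lesssim|\cI|^3/p\lesssim L^6/s\to0.
\end{equation}

By Lemma \ref{lem:absorb}(c) there are vectors $\mu_w$ such that $\varphi_w\mu_w=\{\delta_*\phi(w)/(ka_*)\}\,\varphi_wQ_{\tau_2}x_1$ and
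\[
\|\mu_w\|_B\lessapprox\frac{\eta\delta}{sa}\sqrt{b_*/\tau_2}\lessapprox\eta.
\]
The last inequality uses (\ref{eq:case2}). In particular $\|\mu_w\|_B\le1$.

For $\vartheta\in\{0,1\}$ we define a joint law $\Q_\vartheta$ of $(X',\vbeta,y)$. Draw independent $\xi_\iota\sim N(0,\Gamma)$, and independently draw a uniform column index $J_\iota$ in each group. For $\iota=(w,i)$, set column $J_\iota$ equal to $\xi_\iota-\vartheta\mu_w$ and give it the coefficient $a_*\varphi_w$. Fill the other columns of $X'$ with independent $N(0,\Gamma)$ vectors, and give them coefficient zero. Set $\beta_1=\vartheta\delta_*\phi$.

It remains to specify the auxiliary coefficients. Write $\bar\xi_w=k^{-1/2}\sum_i\xi_{(w,i)}\sim N(0,\Gamma)$. Since $F_1(\tau_1)\ge a$, one of two cases applies.
\begin{itemize}
\item[(A)] If $\sqrt s\,\tau_1^{\alpha-H}\ge a$, use (\ref{eq:aux}) with $G=a_*\sqrt k\sum_w\varphi_wQ_{\tau_1}(\bar\xi_w/u)$. Put $\cL_w\xi=\varphi_w\{\xi-uQ_{\tau_1}(\xi/u)\}$.
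\item[(B)] Otherwise $s\tau_1\ge a^{1/\alpha}$. Take $G=0$ and put $\cL_w\xi=\varphi_w\xi$.
\end{itemize}
Finally, generate $y$ from (\ref{eq:model}) with independent errors.

At any time, at most $1+k_0+(2A+1)k\le s$ coefficients are nonzero. We have $[a_*\varphi_w]_\alpha\lessapprox\eta$. With probability $1-o(1)$, $\max_w\|\bar\xi_w\|_H\le L$. On this event, in case (A), Lemma \ref{lem:absorb}(a) and the bounded overlap of the $\varphi_w$ give
\[
[G/k_0]_\alpha\lessapprox a_*s^{-1/2}(b_*^{-\alpha}+\tau_1^{H-\alpha})\lessapprox\eta.
\]
So $\Q_\vartheta(\vbeta\in\cB)\to1$, and $\beta_1(t)=\vartheta\delta_*$ always.

The shifts contribute $-\vartheta ka_*\sum_w\varphi_w\mu_w=-\vartheta\delta_*\phi\,Q_{\tau_2}x_1$ to the response. Therefore
\begin{equation}\label{eq:yW}
y=\vartheta g_0+W,\qquad g_0=\delta_*\phi\,(x_1-Q_{\tau_2}x_1),\qquad W=a_*\sqrt k\sum_w\cL_w\bar\xi_w+e.
\end{equation}
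The law $\mathbb W$ of $W$ does not depend on $\vartheta$. By (\ref{eq:dual}) and Lemma \ref{lem:absorb}(b) with $u\equiv1$, we have $\|g_0\|_e\lessapprox\eta^2$.

\emph{Step 4: an information bound.} Write $\mathsf I$ for mutual information. We claim that
\begin{equation}\label{eq:MI}
\mathsf I(\xi_T;W)\le|T|\qquad\text{for all } T\subset\cI.
\end{equation}
Let $S_w$ be the covariance matrix of $\Sigma_e^{-1/2}a_*\sqrt k\,\cL_w\bar\xi_w$. We first show that
\begin{equation}\label{eq:logdet}
\tfrac12\log\det(I_n+S_w)\le k.
\end{equation}
In case (A), use (\ref{eq:dual}), Lemma \ref{lem:absorb}(b) and $\E\|\bar\xi_w\|_H^2\lesssim L$. They give $\tr\,S_w\lessapprox k\eta^2$, which suffices.

In case (B), split $\cL_w\xi=\varphi_wQ_{\tau_1}\xi+\varphi_w(\xi-Q_{\tau_1}\xi)$. This gives $S_w\preceq2S'+2S''$, where $S'$ and $S''$ are the matrices corresponding to the two parts. As before, $\tr\,S''\lessapprox k\eta^2$. The rank of $S'$ is $O(b_*/\tau_1)=O(s/L^2)$. Its trace is $O(sn\sigma^{-2})=O(n^4)$, because the eigenvalues of $\Sigma_e$ are at least a constant times $\sigma^2$. Hence
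\[
\log\det(I_n+S_w)\le\mathrm{rank}(S')\log(1+2\,\tr\,S')+2\,\tr\,S''=o(k).
\]
This proves (\ref{eq:logdet}).

Now let $T_w$ be the set of $\iota\in T$ with first coordinate $w$. Let $\xi_{-w}$ collect all $\xi_\iota$ whose first coordinate is not $w$. By the chain rule and the independence of the $\xi_\iota$,
\begin{align*}
\mathsf I(\xi_T;W)&\le\sum_w\mathsf I(\xi_{T_w};W\mid\xi_{-w})\\
&=\frac12\sum_w\Big[\log\det(I_n+S_w)-\log\det\big\{I_n+(1-|T_w|/k)S_w\big\}\Big].
\end{align*}
The map $c\mapsto\log\det(I_n+cS_w)$ is concave and vanishes at zero. So the bracket is at most $(|T_w|/k)\log\det(I_n+S_w)$, and (\ref{eq:MI}) follows from (\ref{eq:logdet}).

\emph{Step 5: return to the true design.} Let $\Prob'$ be the true law of $X'$, under which the columns are independent $N(0,\Gamma)$. Apply Lemma \ref{lem:hide}, using (\ref{eq:N}) and (\ref{eq:MI}), and then Pinsker's inequality. Under either $\Q_\vartheta$, the law of $(X',W)$ is within $o(1)$ of $\Prob'\otimes\mathbb W$ in total variation. Since $W$ is $e$ plus an independent vector, translation by $g_0$ moves $\mathbb W$ by at most $\|g_0\|_e=o(1)$. So the law of $(X',y)$ is also within $o(1)$ of $\Prob'\otimes\mathbb W$.

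In particular, the marginal law of $X'$ under $\Q_\vartheta$, which has a positive density, is within $o(1)$ of $\Prob'$. It follows that
\[
\rho(X')=\sum_{\vartheta=0,1}\Big[\mathrm{TV}\big\{\Q_\vartheta(y\in\cdot\mid X'),\mathbb W\big\}+\Q_\vartheta(\vbeta\notin\cB\mid X')\Big]
\]
has mean $o(1)$ under $\Prob'$. Under $\Q_\vartheta$ the errors are independent of $(X',\vbeta)$. Hence $\Q_\vartheta(y\in\cdot\mid X')$ is a mixture of the fixed-design laws $\Prob_{\vbeta}$, with prior $\Q_\vartheta(\vbeta\in\cdot\mid X')$. Averaging the two error probabilities over these priors shows that the sum in (i) is at least $1-\rho(X')$ for every test. Markov's inequality completes the proof of (i).

\emph{Step 6: part (ii).} If $s<L^7$, then $L^{-C-4}\sqrt s\,a\le\delta_*/2$, and (ii) follows from (i). If $s\ge L^7$, construct $\Q_0$ as in Step 3, but with the single bump $\varphi\{(\cdot-t)/b_*\}$ and hence with $k$ groups. Neither this construction nor (\ref{eq:logdet}) uses the second condition in (\ref{eq:case2}). Now $X'$ has law $\Prob'$ and is independent of $J=(J_\iota)$. Therefore
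\[
\mathsf I(J;X',y)=\mathsf I(J;y\mid X')\le\mathsf I(J,X';y)\le k.
\]
Given $\check\vbeta$, guess each $J_\iota$ as the position of the largest entry in its group. Each wrong guess costs at least $a_*^2/2$ in squared error. So $|\check\vbeta-\vbeta(t)|_2\le a_*\sqrt k/2$ implies at most $k/2$ wrong guesses.

A Hamming ball of radius $k/2$ contains at most $2^kN^{k/2}$ of the $N^k$ values of $J$. By Fano's inequality for approximate recovery \cite{dw}, any guess lies within Hamming distance $k/2$ of $J$ with probability at most $(k+\log2)/\{k\log(\sqrt N/2)\}=o(1)$. Apply this to the guess that is optimal given $(X',y)$, and use Markov's inequality in $X'$ and $\Q_0(\vbeta\in\cB)\to1$. This gives (ii).
\end{proof}

\section*{Supplementary Material}

\subsection*{Additional technical lemmas}

We use two standard facts. The first is the spectral representation of fractional Brownian motion:
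\begin{equation}\label{eq:spec}
\Var\Big\{\sum_ic_iB(t_i)\Big\}=c_H\int_\R\Big|\sum_ic_i(\mathrm e^{\mathrm i\omega t_i}-1)\Big|^2|\omega|^{-1-2H}\,d\omega.
\end{equation}
The second follows from \cite[Lemma 1]{lm}. If $g$ is a centered Gaussian vector in $\R^k$ whose covariance has operator norm at most one, then
\begin{equation}\label{eq:LM}
\Prob\Big(\big||g|_2^2-\E|g|_2^2\big|>2\sqrt{kz}+2z\Big)\le2\mathrm e^{-z},\qquad z>0.
\end{equation}

\begin{lem}\label{lem:cov}
Let $\tau=q/n\in\cT$ with $\tau=o(1)$. Under Assumptions 1 and 3, the eigenvalues of each $\Cov(Z_v)$ are bounded below by a positive constant. The joint covariance of $(Z_v)_{v\in V_\tau}$ has operator norm $O(1)$, and that of $(D_ve)_{v\in V_\tau}$ has operator norm $O\{\epsilon(\tau)^2/\tau\}$.
\end{lem}

\begin{proof}
The filter annihilates constants, so by Assumption 3 it suffices to prove the claims about $Z_v$ for $D_vB$. For real $(c_v)$ let $\hat c(\omega)=\sum_vc_v\mathrm e^{\mathrm i\omega v/\tau}$, which is $2\pi$-periodic. Let
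\[
\Phi(\omega)=|1-\mathrm e^{\mathrm i\omega}|^{2R}\,\Big|\frac1q\sum_{k<q}\mathrm e^{\mathrm ik\omega/q}\Big|^2.
\]
By (\ref{eq:spec}), Assumption 1 and a change of variables,
\begin{align*}
\Var\sum_vc_vD_vB&=c_H\int_\R|\hat c(\omega)|^2\Phi(\omega)|\omega|^{-1-2H}\,d\omega,\\
\Var\sum_vc_vD_ve&\lesssim\sigma^2\tau^{-2H}q^{2d-1}\int_{-q\pi}^{q\pi}|\hat c(\omega)|^2\Phi(\omega)|\omega|^{-2d}\,d\omega.
\end{align*}
We have $\Phi(\omega)\lesssim\min(\omega^4,1)$ everywhere, and $\Phi(\omega)\lesssim\min(\omega^4,\omega^{-2})$ for $|\omega|\le q\pi$. So in both integrals the weight multiplying $|\hat c|^2$ has a bounded $2\pi$-periodization. Parseval's identity gives the upper bounds, since $\sigma^2\tau^{-2H}q^{2d-1}=\epsilon(\tau)^2/\tau$. For the lower bound take a single $v$, and note that $\Phi$ is bounded below on $[\pi/2,\pi]$.
\end{proof}

\begin{lem}\label{lem:design}
Under Assumptions 3 and 4, the following hold with probability at least $1-(np)^{-1}$.
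\begin{enumerate}
\item[(a)] $\max_j\|x_j\|_H\lesssim\sqrt L$.
\item[(b)] At scale $\tilde\tau$, $\sum_{v\in I}(Z_v^\top c)^2\lesssim(|I|+sL)|c|_2^2$ for every run $I$ and every $c$ with $|c|_0\le(2A+R+2)s$.
\item[(c)] For every $w$ in Step 1, the columns of $U$ have norm $O(\sqrt m)$, and for all $\Delta\in\R^{pR}$,
\[
|\Delta|_2\lesssim\|U\Delta\|_m+L^{-1/4}s^{-1/2}|\Delta|_1.
\]
\item[(d)] For every $j$, the program (\ref{eq:lp}) is feasible and its value is at most $L$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is a union bound over $O(pn^2)$ Gaussian variables of bounded variance. For (b), Lemma \ref{lem:cov} shows that $(Z_v^\top c)_{v\in I}$ has covariance of norm $O(1)$ when $|c|_2=1$. Apply (\ref{eq:LM}) with $z$ a large multiple of $sL$. Then take a union bound over runs, supports, and a $1/4$-net of the unit sphere of each support.

For (c), fix $\theta$ with $|\theta|_2=1$. Since $D_v$ annihilates $P_\theta$,
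\[
(U\theta)_v=P_\theta(v)^\top Z_v+D_v\big[\{\vx-\vx(v)\}^\top\{P_\theta-P_\theta(v)\}\big].
\]
By Assumption 3 the second term has variance $O(m^{-2})$. Also $\max_v|P_\theta(v)|_2\lesssim1$ and $\sum_v|P_\theta(v)|_2^2\asymp m$. By Lemma \ref{lem:cov}, the covariance of $U\theta$ therefore has norm $O(1)$ and trace of exact order $m$.

Let $s'=\lceil s\sqrt L\rceil$, so that $s'L=o(m)$. Apply (\ref{eq:LM}) with $z$ a large multiple of $s'L$, and use nets as before. This gives $\|U\theta\|_m\asymp|\theta|_2$ for all $w$ and all $s'$-sparse $\theta$. To pass to a general $\Delta$ we argue as in \cite{brt}. Split $\Delta$ into blocks $\Delta^{(0)},\Delta^{(1)},\dots$ of $s'$ entries, in decreasing order of magnitude. Then $\sum_{k\ge1}|\Delta^{(k)}|_2\le|\Delta|_1/\sqrt{s'}$, and
\[
|\Delta^{(0)}|_2\lesssim\|U\Delta^{(0)}\|_m\lesssim\|U\Delta\|_m+\sum_{k\ge1}|\Delta^{(k)}|_2.
\]
These two bounds prove (c).

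For (d), consider $\zeta_v=\mathbf 1_j^\top\Cov(Z_v)^{-1}Z_v$ at scale $\hat\tau$. Then $\E\zeta_vZ_v=\mathbf 1_j$. By Lemma \ref{lem:cov}, the vectors $(\zeta_v)_v$ and $(\zeta_v\pm Z_{vl})_v$ have covariances of norm $O(1)$. Write $4\zeta_vZ_{vl}=(\zeta_v+Z_{vl})^2-(\zeta_v-Z_{vl})^2$, and apply (\ref{eq:LM}) with $z$ a large multiple of $L$. Simultaneously for all $j$ and $I$, the left side of (\ref{eq:lp}) is $O(\sqrt{|I|L}+L)$, and $\max_v|\zeta_v|\lesssim\sqrt L$.
\end{proof}

\begin{lem}\label{lem:small}
Let $X\in\mathcal X$, $\vbeta\in\cB$, $M\ge1$ and $\tau\in\{\tilde\tau,\hat\tau\}$. Let $f=\vbeta-g$, where $g=Q_bg$. Suppose that
\[
|f(w)|_0\le(R+1)s,\qquad |f(w)|_2\le M\sqrt s\,b^\alpha
\]
for all $w\in b\Z$ within $(A+R+1)b$ of a given run $V\subset V_\tau$. Then the following hold.
\begin{enumerate}
\item[(a)] The coefficients in (\ref{eq:expand}) that enter $D_v(\vx^\top f)$, $v\in V$, satisfy
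\[
|c_{\ell,w}|_0\le(2A+R+2)s,\qquad |c_{\ell,w}|_2\lesssim M\sqrt s\,\ell^\alpha,\qquad |c_{\ell,w}|_1\lesssim Ms\ell^\alpha.
\]
\item[(b)] For $v\in V$ we have $f(v)=\sum_{\tau\le\ell\le b}f_\ell(v)$ and $D_v(\vx^\top f)=Z_v^\top f(v)+O\{ML^{3/2}\cE(\tau)\}$.
\item[(c)] If $\tau=\tilde\tau$ and $|V|=m$, then $\|(D_v(\vx^\top f))_{v\in V}\|_m\lesssim M\{\sqrt s\,b^\alpha+L^{3/2}\cE(\tau)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\ell=b$ this is the hypothesis. For $\ell<b$ we have $Q_{2\ell}g=g$, so $c_{\ell,w}=(\vbeta-Q_{2\ell}\vbeta)(w)$. This is a combination of at most $2A+2$ values of $\vbeta$. Its entries are $O(\ell^\alpha)$ by Taylor's theorem and (\ref{eq:phi}).

(b) The first identity holds because $\sum_{\tau\le\ell\le b}f_\ell=Q_\tau f$ and $v\in\tau\Z$. By Lemma \ref{lem:design}(a), a level $\ell<\tau$ contributes $O(\tau^{-H}\sqrt L\,Ms\ell^\alpha)$ to $D_v(\vx^\top f)$. These contributions sum to $O(M\sqrt L\,s\tau^{\alpha-H})$. For $\ell\ge\tau$ and $\chi=\varphi_{\ell,w}$,
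\[
D_v(\vx\chi)-\chi(v)Z_v=D_v\big[\{\vx-\vx(v)\}\{\chi-\chi(v)\}\big]+\vx(v)D_v\chi.
\]
The two terms on the right have $\ell^\infty$ norms $O(\sqrt L\,\tau/\ell)$ and $O\{\sqrt L\,\tau^{-H}(\tau/\ell)^R\}$. For each $v$ and $\ell$, they vanish for all but $O(1)$ values of $w$. Multiply by $|c_{\ell,w}|_1$ and sum over $\ell$. The first terms give $O\{ML^{3/2}\cE(\tau)\}$ by (\ref{eq:E}). The second terms give $O(M\sqrt L\,s\tau^{\alpha-H})$, because $R>\alpha$.

(c) At level $\ell\ge\tau$, only $O(b/\ell)$ of the $\varphi_{\ell,w}$ meet $V$. They have bounded overlap, and each covers $O(\ell/\tau)$ points of $V$. By Lemma \ref{lem:design}(b) and (\ref{eq:E}),
\[
\frac1m\sum_{v\in V}\{Z_v^\top f_\ell(v)\}^2\lesssim\frac\tau b\cdot\frac b\ell\Big(\frac\ell\tau+sL\Big)M^2s\ell^{2\alpha}\le M^2\{s\ell^{2\alpha}+L\,\cE(\tau)^2\}.
\]
Take square roots, sum over $\ell$, and use (b).
\end{proof}

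Say that a function $G$ has \emph{type} $(M,\ell)$ if $|G^{(k)}|\lesssim M\ell^{-k}$ for $0\le k\le R$. Such a function has $[G]_\alpha\lesssim M\ell^{-\alpha}$, and its H\"older constant of order $H$ is $O(M\ell^{-H})$. A \emph{bump of width $\ell$} is a function of type $(1,\ell)$ supported in a subinterval of $[1/5,4/5]$ of length $O(\ell)$.

\begin{lem}\label{lem:absorb}
Let $\tau\le\ell=o(1)$ belong to $\cT$, and let $\chi$ be a bump of width $\ell$. Let $\xi,u\in\R^n$ with $u\ge1/L$ and $\|u\|_H\le2L$.
\begin{enumerate}
\item[(a)] $[\chi\,Q_\tau(\xi/u)]_\alpha\lessapprox\|\xi\|_H(\ell^{-\alpha}+\tau^{H-\alpha})$.
\item[(b)] Suppose that $\ell\lessapprox\rho^{1/\alpha}$, and that $\rho\lessapprox\nu(\tau')$ for all $\tau'\in\cT$ with $\tau'<\tau$. Then
\[
\big\|\chi\{\xi-uQ_\tau(\xi/u)\}\big\|_e\lessapprox\|\xi\|_H/\rho.
\]
\item[(c)] There is $\mu\in\R^n$ with $\chi\mu=\chi\,Q_\tau\xi$ at the sample points and $\|\mu\|_B\lesssim\|\xi\|_H\sqrt{\ell/\tau}$.
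\end{enumerate}
\end{lem}

\begin{proof}
By linearity take $\|\xi\|_H=1$. Put $g=\xi/u$, so that $\|g\|_H\lessapprox1$. The operators $Q_{\tau'}$ reproduce constants. So for $\tau'<\ell$ the function $G_{\tau'}=\chi\,(Q_{\tau'}-Q_{2\tau'})g$ has type $(\|g\|_H\tau'^H,\tau')$. Also $\chi\,Q_\ell g$ has type $(\|g\|_H,\ell)$.

(a) Write $\chi\,Q_\tau g=\chi\,Q_\ell g+\sum_{\tau\le\tau'<\ell}G_{\tau'}$. Sum the seminorms, using $\alpha>H$.

(b) The vector in question is $G=u\sum_{\tau'<\tau}G_{\tau'}$. It is zero if $\tau=1/n$, so suppose that $\tau>1/n$. Then $G$ has $O(n\ell)$ nonzero entries, and
\[
|G(t_i)|\lessapprox\tau^H,\qquad |G(t_i)-G(t_k)|\lessapprox|t_i-t_k|^H.
\]
Extend $G$ by zero to $n^{-1}\Z$, and let $\hat G(\omega)=\sum_iG(t_i)\mathrm e^{\mathrm ii\omega}$. We have $\|G\|_e^2=\sup_c(c^\top G)^2/(c^\top\Sigma_ec)$. Parseval's identity, the Cauchy--Schwarz inequality and Assumption 1 give
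\[
\|G\|_e^2\lesssim\sigma^{-2}\int_{-\pi}^\pi|\hat G(\omega)|^2|\omega|^{2d}\,d\omega.
\]
For $\tau'=q'/n<\tau$, we have $|1-\mathrm e^{\mathrm iq'\omega}|\ge1$ on $\pi/(2q')<|\omega|\le\pi/q'$. This range therefore contributes at most a constant times
\[
\sigma^{-2}q'^{-2d}\sum_i\{G(t_i+\tau')-G(t_i)\}^2\lessapprox\sigma^{-2}q'^{-2d}\,n\ell\,\tau'^{2H}=\ell\,\epsilon(\tau')^{-2}.
\]
By the bound on $|G|$, the remaining range $|\omega|\le\pi/(n\tau)$ contributes $\lessapprox\ell\,\epsilon(\tau)^{-2}\asymp\ell\,\epsilon(\tau/2)^{-2}$. There are $O(L)$ ranges, and $\ell\,\epsilon(\tau')^{-2}=\ell\,\nu(\tau')^{-2-1/\alpha}\lessapprox\rho^{-2}$ for each $\tau'<\tau$.

(c) Let $G$ have type $(M,\tau')$ and be supported in a compact subinterval of $(0,1)$ of length $O(\ell')$. Let $\hat G$ now be its Fourier transform on $\R$. Since $G(0)=0$, we have $G(t)=(2\pi)^{-1}\int\hat G(\omega)(\mathrm e^{\mathrm i\omega t}-1)\,d\omega$. By (\ref{eq:spec}) and the Cauchy--Schwarz inequality,
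\begin{equation}\label{eq:CM}
\|G\|_B^2\lesssim\int|\hat G|^2|\omega|^{1+2H}\,d\omega\le\tau'^{-1-2H}\int|\hat G|^2\{1+(\tau'\omega)^4\}\,d\omega\lesssim M^2\ell'\tau'^{-1-2H}.
\end{equation}
Choose a sample point $w$ within $O(\ell)$ of the support of $\chi$, and write
\[
Q_\tau\xi=\xi(w)+\{Q_\ell\xi-\xi(w)\}+\sum_{\tau\le\tau'<\ell}(Q_{\tau'}-Q_{2\tau'})\xi.
\]
Multiply the first term by a fixed smooth cutoff that equals one on $[1/5,4/5]$ and is supported in $(0,1)$. Multiply the other terms by a cutoff of type $(1,\ell)$ that equals one on the support of $\chi$ and has support of length $O(\ell)$. Let $\mu$ be the sum. By (\ref{eq:CM}) the first piece has norm $O(1)$. The other pieces have types $(\tau'^H,\tau')$, $\tau\le\tau'\le\ell$, and hence norms $O(\sqrt{\ell/\tau'})$. These sum to $O(\sqrt{\ell/\tau})$.
\end{proof}

The last lemma is a soft-covering bound in the spirit of Wyner \cite{wyner}, for a codebook formed by choosing one column from each of many groups.

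\begin{lem}\label{lem:hide}
Let $\xi_\iota$, $\iota\in\cI$, be independent $N(0,\Gamma)$ vectors. Suppose that $(\xi,W)$ is a nondegenerate centered Gaussian vector with $\mathsf I(\xi_T;W)\le|T|$ for all $T\subset\cI$. Let $\mu_\iota$ be fixed vectors with $\|\mu_\iota\|_B\le1$. For each $\iota$, place $\xi_\iota+\mu_\iota$ at an independent uniform position $J_\iota$ in a group of $N$ columns. Fill all other positions with independent $N(0,\Gamma)$ vectors, and call the result $X'$. Then the Kullback--Leibler divergence of the law of $(X',W)$ from $N(0,\Gamma)^{\otimes N|\cI|}\otimes\mathrm{Law}(W)$ is at most
\[
\exp\big(\mathrm e^{3/2}|\cI|N^{-1/2}\big)-1.
\]
\end{lem}

\begin{proof}
Let $\pi_T(\cdot)$ be the density of $\xi_T$, and $\pi_T(\cdot\mid W)$ its conditional density. Put
\[
\Lambda_T(z)=\pi_T(z-\mu_T\mid W)/\pi_T(z),\qquad \Lambda_\emptyset=1.
\]
The likelihood ratio of the two laws is $\Lambda=N^{-|\cI|}\sum_{J'}\Lambda_{\cI}(X'_{J'})$, where $J'$ runs over all choices of one column per group.

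Condition on $(\xi,W,J)$ and average over the filler columns. The term indexed by $J'$ then becomes $\Lambda_T^*=\Lambda_T(\xi_T+\mu_T)$, where $T=\{\iota:J'_\iota=J_\iota\}$. A given $T$ arises for a fraction at most $N^{-|T|}$ of the $J'$. By Jensen's inequality, the bound $\log(1+z)\le\sqrt z$ and the subadditivity of the square root,
\[
\E\log\Lambda\le\E\log\Big(1+\sum_{T\ne\emptyset}N^{-|T|}\Lambda_T^*\Big)\le\sum_{T\ne\emptyset}N^{-|T|/2}\,\E\sqrt{\Lambda_T^*}.
\]
Now factor
\[
\Lambda_T^*=\frac{\pi_T(\xi_T\mid W)}{\pi_T(\xi_T)}\cdot\frac{\pi_T(\xi_T)}{\pi_T(\xi_T+\mu_T)}.
\]
Let $\rho_1,\rho_2,\dots$ be the canonical correlations of $\xi_T$ and $W$. In canonical coordinates the first factor is a product over independent bivariate normal pairs. Its mean is
\[
\prod_i(1-\rho_i^2)^{-1}=\exp\{2\,\mathsf I(\xi_T;W)\}\le\mathrm e^{2|T|}.
\]
The second factor has mean $\exp(\sum_{\iota\in T}\|\mu_\iota\|_B^2)\le\mathrm e^{|T|}$. By the Cauchy--Schwarz inequality, $\E\sqrt{\Lambda_T^*}\le\mathrm e^{3|T|/2}$. Therefore $\E\log\Lambda\le(1+\mathrm e^{3/2}N^{-1/2})^{|\cI|}-1$, which gives the claim.
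\end{proof}

\end{document}
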